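\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[inline]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{An Elementary Proof of the Gaussian Fluctuations of Eigenvectors in Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lebeau, Chatelain and Couillet showed that, in a Gaussian \textit{signal $+$ noise} model, the entries of the dominant eigenvectors of the Gram matrix are asymptotically Gaussian. Their proof imports the alignments between eigenvectors and signal from the theory of spiked random matrices. This letter proves the whole result, alignments included, with a bound on the norm of a Gaussian matrix as its only random matrix input. One symmetry lemma does the work. Applied to an eigenvector, it gives the Gaussian law. Applied to the signal given the data, it gives a linear identity from which the threshold, the outliers and the alignments are read off. The proof holds for any fixed rank, above, below and at the threshold.
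\end{abstract}

\begin{IEEEkeywords}
Spectral clustering, spiked model, eigenvector alignment, central limit theorem, rotational invariance.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{pectral} clustering classifies a data point by reading the corresponding entry of a few dominant eigenvectors of a kernel matrix. Take for instance $n$ points $x_i = j_i \mu + w_i \in \R^p$, with labels $j_i = \pm 1$ and standard Gaussian noise $w_i$. The label $j_i$ is estimated by the sign of the $i$-th entry of the top eigenvector $\hat v$ of the Gram matrix, so the error rate is governed by the law of one entry. Lebeau, Chatelain and Couillet \cite{LCC} proved that, when $p$ and $n$ grow proportionally, $\sqrt n \, \hat v_i$ is asymptotically $\calN(\sqrt\zeta \, j_i, 1 - \zeta)$ for an explicit $\zeta$. Their theorem covers any fixed number of classes.

Their argument has two parts. First, the component of an eigenvector orthogonal to the signal has a uniform direction, as Paul \cite{Paul} had observed for spiked covariance matrices. Its entries are then handled by Schoenberg's theorem on characteristic functions. Second, the component along the signal has a deterministic limit, which is quoted from \cite{CCL, CH}. A related result on the empirical law of the entries appears in \cite{MV}.

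Most of the difficulty lies in the second part. The standard proof \cite{BGN} starts from the Mar\v{c}enko-Pastur law, shows that bilinear forms of the noise resolvent concentrate, and locates the outliers as zeros of a determinant. It then obtains the alignments by differentiating an integral transform. Eigenvectors below the threshold need a further argument, which \cite{BGN} gives in rank one. Finer results \cite{Ding, BDW} use local laws.

We replace both parts by three facts:
\begin{enumerate*}
\item a unit vector whose law is invariant under the rotations fixing a subspace is its projection on that subspace plus a normalized Gaussian vector;
\item this applies not only to an eigenvector given the signal, but also to the signal given the data, and yields a sum rule for the alignments;
\item two signal strengths with product $p/n$ lead to the same sum, and for the weaker one its value is immediate.
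\end{enumerate*}
We need no limiting spectral law, determinant, complex analysis or characteristic function.

The first fact is classical \cite{DF}. Reading an alignment as an atom of the spectral measure of the signal is due to Noiry \cite{Noiry}, who derives limiting counterparts of our sum rule for two other spiked models from resolvent estimates. Conditioning a Gaussian matrix on its action on a few vectors is familiar from message passing \cite{BM}. Recovering an atom as missing mass recalls condensation in the spherical spin glass \cite{KTJ}. To our knowledge, what is new is the derivation of the sum rule from symmetry, and its use to evaluate its own right-hand side.

Section \ref{sec:model} states the result and Section \ref{sec:proof} contains its entire proof. Section \ref{sec:examples} shows that the statement can fail when one of the assumptions of \cite{LCC} is dropped.

\section{Model and Main Result} \label{sec:model}

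\subsection{Notations}

We write $[n] = \{1, \ldots, n\}$, $e_k$ for the $k$-th canonical vector, and $[x]_\calI$ for the entries of $x$ with indices in $\calI$. Norms are Euclidean for vectors and spectral for matrices. The symbols $O_P$ and $o_P$ denote orders in probability as $n \to \infty$, and
\[
A \approx B \quad \text{means} \quad \|A - B\| = O_P(n^{-1/2}).
\]
Weyl's inequality is the bound $\sigma_{j+r}(A) \leqslant \sigma_j(B)$ on singular values, valid when $A - B$ has rank at most $r$.

\subsection{Spiked Matrix Model}

Let $K$ be fixed and $p/n \to c \in (0, \infty)$. We observe
\begin{equation} \label{eq:model}
X = L V^\top + W \in \R^{p \times n},
\end{equation}
where $L \in \R^{p \times K}$, $V = [v_1 \cdots v_K]$ has orthonormal columns, and $W$ has independent $\calN(0,1)$ entries. In clustering, $v_k$ is the indicator vector of the $k$-th class divided by $\sqrt{n_k}$, where $n_k$ is the size of that class. Put $\rho = \max_{i,k} |V_{i,k}|$. The three assumptions of \cite{LCC} are as follows.

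\begin{assumption} \label{ass:size}
The class sizes satisfy $\liminf n_k / n > 0$.
\end{assumption}
\begin{assumption} \label{ass:deloc}
$\rho = o(n^{-1/4})$.
\end{assumption}
\begin{assumption} \label{ass:simple}
$\frac1n L^\top L \to \diag(\ell_1, \ldots, \ell_K)$, where $\ell_1 > \cdots > \ell_K > 0$.
\end{assumption}

Assumption \ref{ass:size} enters only through its consequence $\rho = O(n^{-1/2})$. Assumption \ref{ass:simple} spells out the convention of \cite{LCC} that $v_k$ is the direction carrying the simple eigenvalue $\ell_k$. A non-diagonal limit is brought to this form by replacing $(L, V)$ with $(LR, VR)$ for an orthogonal $R$. We measure the speed of convergence of the parameters by
\[
\delta_n = |p/n - c| + \|\tfrac1n L^\top L - \diag(\ell_1, \ldots, \ell_K)\|.
\]
The only random matrix result used in the proof is
\begin{equation} \label{eq:norm}
\mathbb{P}(\|W\| > \sqrt n + \sqrt p + s) \leqslant e^{-s^2/2} \quad \text{for } s > 0,
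\end{equation}
see \cite[Theorem II.13]{DS}.

\subsection{Alignment of Spiked Eigenvectors}

Let $\lambda_1 \geqslant \cdots \geqslant \lambda_n$ be the eigenvalues of $S = \frac1n X^\top X$, with orthonormal eigenvectors $\hat v_1, \ldots, \hat v_n$. These are also the eigenvectors of the kernel matrix $\frac1p X^\top X$. As $X$ has a density, almost surely $\lambda_k$ is simple and $v_k^\top \hat v_k \neq 0$ for $k \in [K]$. We choose signs so that $v_k^\top \hat v_k > 0$. Define
\begin{equation} \label{eq:zeta}
\zeta_k = 1 - \frac{1 + \min(\ell_k, c/\ell_k)}{1 + \ell_k}.
\end{equation}
This is the constant of \cite{LCC}: it equals $1 - \frac{\ell_k + c}{\ell_k (\ell_k + 1)}$ if $\ell_k > \sqrt c$, and $0$ otherwise. The following limits are known \cite{BGN, CCL}, but we prove them here.

\begin{theorem}[Alignments] \label{thm:align}
Under Assumption \ref{ass:simple}, for all $j, k \in [K]$,
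\[
|v_k^\top \hat v_j| = \sqrt{\zeta_k} \, \mathbf{1}_{j=k} + o_P(1).
\]
The error is $O_P(n^{-1/4} + \delta_n)$, except possibly when $\ell_k = \sqrt c$ and $j \geqslant k$.
\end{theorem}

\subsection{Fluctuations of the Entries}

\begin{theorem} \label{thm:clt}
Let Assumptions \ref{ass:deloc} and \ref{ass:simple} hold and let $k \in [K]$. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{ass:size} holds, or more generally $\rho = O(n^{-1/2})$; or
\item $\delta_n = O(n^{-1/4})$ and $\sqrt c \notin \{\ell_1, \ldots, \ell_k\}$.
\end{enumerate}
Then, for every ordered set $\calI \subset [n]$ of fixed size,
\[
\frac{\sqrt n \, [\hat v_k - \sqrt{\zeta_k} \, v_k]_\calI}{\sqrt{1 - \zeta_k}} \xrightarrow[n \to \infty]{\mathcal{D}} \calN(0, I_{|\calI|}).
\]
\end{theorem}

Case (i) is the main theorem of \cite{LCC} under its three assumptions. It requires no rate of convergence and allows the $\ell_k$ to lie above, below or at $\sqrt c$. Case (ii) treats the general signals, also discussed in \cite{LCC}, that satisfy Assumption \ref{ass:deloc} but have no class structure. For those, neither condition in (ii) can be omitted (Section \ref{sec:examples}).

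\section{Proof of Main Result} \label{sec:proof}

\subsection{From Alignments to Entries}

\begin{lemma} \label{lem:sym}
Let $\calF$ be a $\sigma$-field and $\Pi$ an $\calF$-measurable orthogonal projector of rank $K$ in $\R^n$. Let $x$ be a random unit vector whose law given $\calF$ is invariant under every orthogonal $O$ with $O \Pi = \Pi$. Then, on an enlarged probability space, there is $g \sim \calN(0, I_n)$ independent of $\calF$ such that
\[
x = \Pi x + \sqrt{1 - \|\Pi x\|^2} \, \frac{g - \Pi g}{\|g - \Pi g\|}.
\]
Moreover, the last fraction is $\approx g / \sqrt n$.
\end{lemma}

\begin{proof}
Given $\calF$, the direction $w$ of $x - \Pi x$ is uniform on the unit sphere of $\ker \Pi$ (draw it so if $x = \Pi x$). Take an independent $g' \sim \calN(0, I_n)$ and set $g = \Pi g' + \|g' - \Pi g'\| \, w$. This replaces the direction of $g' - \Pi g'$, which is uniform and independent of its length and of $\Pi g'$, by another such direction. So $g \sim \calN(0, I_n)$ given $\calF$. Finally, $\|\Pi g\| = O_P(1)$ and $\|g - \Pi g\| = \sqrt n + O_P(1)$.
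\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt} from Theorem \ref{thm:align}]
If $O$ is orthogonal and $OV = V$, then $X O^\top$ has the law of $X$, and its $k$-th right singular vector, sign included, is $O \hat v_k$. So Lemma \ref{lem:sym} applies to $x = \hat v_k$, with $\Pi = V V^\top$ and $\calF$ trivial. With $\tau = V^\top \hat v_k$, it gives
\begin{multline} \label{eq:exact}
\sqrt n \, [\hat v_k - \sqrt{\zeta_k} \, v_k]_\calI = \sqrt n \, [V(\tau - \sqrt{\zeta_k} \, e_k)]_\calI \\
+ \frac{\sqrt{n (1 - \|\tau\|^2)}}{\|g - \Pi g\|} \big( [g]_\calI - [\Pi g]_\calI \big).
\end{multline}
The first term is $O(\sqrt n \, \rho \, \|\tau - \sqrt{\zeta_k} \, e_k\|)$, which is $o_P(1)$ in both cases by Theorem \ref{thm:align}. The fraction tends to $\sqrt{1 - \zeta_k}$ in probability. The entries of $\Pi g$ are centered with variance at most $K \rho^2 \to 0$. Hence \eqref{eq:exact} equals $\sqrt{1 - \zeta_k} \, [g]_\calI + o_P(1)$.
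\end{proof}

\subsection{A Sum Rule}

We make two reductions for Theorem \ref{thm:align}. First, since the $\ell_k$ are distinct, $\frac1n L^\top L$ has eigenvalues $\ell_k + O(\delta_n)$ and is diagonalized by an orthogonal $R = I_K + O(\delta_n)$. Passing to $(LR, VR)$ moves $v_k$ by $O(\delta_n)$. Using these eigenvalues and $p/n$ in \eqref{eq:zeta} moves $\sqrt{\zeta_k}$ by $o(1)$, and by $O(\delta_n)$ if $\ell_k \neq \sqrt c$. So in the rest of this section $c = p/n$, $\ell_k$ and $\zeta_k$ denote the values at size $n$, and $S = Y^\top Y$ with
\[
Y = U \Lambda^{1/2} V^\top + Z, \quad Z = W / \sqrt n, \quad \Lambda = \diag(\ell_k),
\]
where $U = [u_1 \cdots u_K]$ has orthonormal columns. We call a strength \emph{subcritical}, \emph{critical} or \emph{supercritical} if its limit, always positive, is below, equal to or above that of $\sqrt c$.

Second, the law of $W$ is invariant under rotations on both sides, so the law of the alignments does not depend on $(U, V)$. We may therefore take $U$, $V$, $Z$ independent, with $U$ and $V$ \emph{uniformly distributed}. Define
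\[
\xi(\ell) = \frac{(\ell + 1)(\ell + c)}{\ell} = 1 + c + \ell + \frac{c}{\ell}.
\]
Note that $\xi(\ell) = \xi(c/\ell)$. The function $\xi$ decreases to its minimum $E = (1 + \sqrt c)^2$ at $\ell = \sqrt c$, and then increases. By \eqref{eq:norm}, $\|Z\| \leqslant \sqrt E + o_P(1)$.

\begin{lemma}[Sum rule] \label{lem:sum}
Let $F$ be a symmetric $n \times n$ matrix determined by $Y$, with $\|F\| = O_P(1)$. Then, whether or not the $\ell_k$ are distinct,
\[
v_k^\top F \Big( I_n - \frac{S}{\xi(\ell_k)} \Big) v_k \approx \frac{\Tr F}{n (\ell_k + 1)} \quad \text{for all } k \in [K].
\]
\end{lemma}

\begin{proof}
Write $u, v, \ell$ for $u_k, v_k, \ell_k$. Let $A = Y^\top U$ and let $\Pi = A (A^\top A)^{-1} A^\top$ be the projector on its range. By Bayes' formula, the density of $V$ given $(Y, U)$, with respect to the uniform law, is proportional to $\exp(n \Tr(\Lambda^{1/2} V^\top A))$. It is invariant under $V \mapsto OV$ for every orthogonal $O$ with $OA = A$, so Lemma \ref{lem:sym} applies to $x = v$.

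Now $A = V \Lambda^{1/2} + Z^\top U$, where $Z^\top U$ is independent of $V$ and has independent $\calN(0, 1/n)$ entries. Thus $A^\top A \approx \Lambda + I_K$ and $A^\top v \approx \sqrt\ell \, e_k$. This gives $\Pi v \approx \frac{\sqrt\ell}{\ell + 1} Y^\top u$ and $\|\Pi v\|^2 \approx \frac{\ell}{\ell + 1}$, so
\begin{equation} \label{eq:v}
v \approx \frac{\sqrt\ell}{\ell + 1} \, Y^\top u + \frac{g}{\sqrt{n (\ell + 1)}},
\end{equation}
with $g \sim \calN(0, I_n)$ independent of $(Y, U)$. The same argument for $Y^\top$, where $(YV)^\top YV \approx \Lambda + c I_K$, gives
\begin{equation} \label{eq:u}
u \approx \frac{\sqrt\ell}{\ell + c} \, Y v + \frac{h}{\sqrt{n (\ell + c)}},
\end{equation}
with $h \sim \calN(0, I_p)$ independent of $(Y, V)$.

By these independences and Chebyshev's inequality, $u^\top Y F g$ and $v^\top F Y^\top h$ are $O_P(1)$, and $\frac1n g^\top F g \approx \frac1n \Tr F$ (the conditional variance is at most $2 \|F\|^2 / n$). Hence \eqref{eq:u} and \eqref{eq:v} give respectively
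\[
v^\top F Y^\top u \approx \frac{\sqrt\ell}{\ell + c} \, v^\top F S v, \qquad \frac{v^\top F g}{\sqrt n} \approx \frac{\Tr F}{n \sqrt{\ell + 1}}.
\]
Multiply \eqref{eq:v} on the left by $v^\top F$ and substitute.
\end{proof}

\subsection{Proof of Theorem \ref{thm:align}}

Let $a_{k,j} = (v_k^\top \hat v_j)^2$, so that $\sum_{j=1}^n a_{k,j} = 1$. Taking $F = \hat v_j \hat v_j^\top$ in Lemma \ref{lem:sum} gives
\begin{equation} \label{eq:one}
(\xi(\ell_k) - \lambda_j) \, a_{k,j} \approx 0 \quad \text{for } j, k \in [K].
\end{equation}
Let $r$ be the number of supercritical strengths.

\emph{Step 1: at most $r$ outliers.} We show, without assuming the strengths distinct, that $\lambda_{r+1} \leqslant E + o_P(1)$. Suppose first that all $\ell_k = \sqrt c$. Then
\[
(E - \lambda_1) \|V^\top \hat v_1\|^2 \approx 0, \quad \sqrt{\lambda_1} \leqslant \|Z\| + c^{1/4} \|V^\top \hat v_1\|,
\]
by \eqref{eq:one} and because $\sqrt{\lambda_1} = \|Y \hat v_1\|$. On the event $\lambda_1 > E + \varepsilon$, the first relation gives $V^\top \hat v_1 = o_P(1)$, and the second then gives $\lambda_1 \leqslant E + o_P(1)$. So this event has vanishing probability.

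It follows that the convex function $\theta \mapsto \|U \diag(\theta) V^\top + Z\|$ is at most $\sqrt E + o_P(1)$ at the $2^K$ vertices of the cube $[-c^{1/4}, c^{1/4}]^K$ (absorb the signs in $U$), hence on the whole cube. In general, deleting the $r$ supercritical terms from $Y$ leaves a matrix of this form with $\theta$ within $o(1)$ of the cube. Weyl's inequality proves the claim.

\emph{Step 2: a trace.} Let $t$ be subcritical and $f(x) = (1 - x / \xi(t))^{-1}$. This function is positive, increasing and bounded on $[0, E + \varepsilon]$ for some fixed $\varepsilon > 0$. Consider the auxiliary model $Y' = \sqrt t \, U V^\top + Z$, and $S' = Y'^\top Y'$ with eigenvalues $\lambda'_j$. By Step 1, $\lambda'_1 \leqslant E + o_P(1)$, so we may take $F = f(S')$ in its sum rule. The left-hand side is then exactly $1$, so $\frac1n \Tr f(S') \approx t + 1$. Weyl's inequality gives $\lambda'_{j+K} \leqslant \lambda_j \leqslant \lambda'_{j-K}$ wherever the indices make sense. Thus $\sum_{j > K} f(\lambda_j) = \Tr f(S') + O_P(1)$.

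\emph{Step 3: the mass of the bulk.} Return to $Y$ and take $F = \sum_{j > K} f(\lambda_j) \hat v_j \hat v_j^\top$. By Lemma \ref{lem:sum} and Step 2,
\begin{equation} \label{eq:bulk}
\sum_{j > K} \frac{1 - \lambda_j / \xi(\ell_k)}{1 - \lambda_j / \xi(t)} \, a_{k,j} \approx \frac{t + 1}{\ell_k + 1}.
\end{equation}
If $\ell_k$ is not critical, choose $t = \min(\ell_k, c / \ell_k)$. Then $\xi(t) = \xi(\ell_k)$, every fraction on the left is $1$, and
\begin{equation} \label{eq:mass}
\sum_{j \leqslant K} a_{k,j} \approx 1 - \frac{t + 1}{\ell_k + 1} = \zeta_k.
\end{equation}
If $\ell_k$ is critical, take any fixed subcritical $t$. The fractions are then at most $1$ with probability tending to one, so $\sum_{j \leqslant K} a_{k,j} \leqslant 1 - \frac{t + 1}{\ell_k + 1} + o_P(1)$. Letting $t$ increase to the threshold shows that this sum is $o_P(1)$.

\emph{Step 4: matching.} For $k \leqslant r$, $\zeta_k$ stays away from $0$, so \eqref{eq:one} and \eqref{eq:mass} give $\min_{j \leqslant K} |\lambda_j - \xi(\ell_k)| \approx 0$. The numbers $\xi(\ell_1) > \cdots > \xi(\ell_r) > E$ stay apart, and $\lambda_{r+1} \leqslant E + o_P(1)$. Hence $\lambda_k \approx \xi(\ell_k)$ for all $k \leqslant r$. There are now three cases.
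\begin{itemize}
\item If $\ell_k$ is supercritical, \eqref{eq:one} gives $a_{k,j} \approx 0$ for $j \in [K] \setminus \{k\}$, and then \eqref{eq:mass} gives $a_{k,k} \approx \zeta_k$.
\item If $\ell_k$ is subcritical, \eqref{eq:mass} gives $a_{k,j} \approx 0$ for all $j \in [K]$.
\item If $\ell_k$ is critical, Step 3 gives $a_{k,j} = o_P(1)$ for all $j \in [K]$, and \eqref{eq:one} gives $a_{k,j} \approx 0$ for $j < k$.
\end{itemize}
Taking square roots proves Theorem \ref{thm:align}, and with it Theorem \ref{thm:clt}. \hfill $\square$

\section{Counterexamples} \label{sec:examples}

This section is not needed for the proof. It shows that Assumptions \ref{ass:deloc} and \ref{ass:simple} alone do not imply the conclusion of Theorem \ref{thm:clt}. Let $K = 1$ and $\calI = (1)$. Let $v = v_1$ have first entry $n^{-2/7}$ and all other entries equal, so that Assumption \ref{ass:deloc} holds. In \eqref{eq:exact}, the second term is $O_P(1)$ and the first is $n^{3/14} (\tau - \sqrt{\zeta_1})$. We show that the latter can diverge if either condition in (ii) is omitted.

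\emph{Slow convergence.} Take $\|L\|^2 = 2n$ and $p = n + \lfloor n^{7/8} \rfloor$. Then $\ell_1 = 2$, $c = 1$ and $\zeta_1 = \frac12$. But \eqref{eq:mass}, which involves the values at size $n$, gives $\tau^2 \approx \frac12 - \frac16 n^{-1/8}$. As $\frac18 < \frac{3}{14}$, the first term diverges.

\emph{Critical strength.} Take $\|L\|^2 = p = n$, so that $\delta_n = 0$ and $\zeta_1 = 0$. For critical deformations of Gaussian Wigner matrices, the squared alignment has order $n^{-1/3}$ \cite{BWZ}. Here a cruder bound suffices. Write $Y Y^\top = y y^\top + M$, where $y = Y v$ and $M = Z (I_n - v v^\top) Z^\top$ are independent, and $\|y\|^2 \approx 2$. Let $\mu_1 \geqslant \mu_2 \geqslant \cdots$ be the eigenvalues of $M$, let $b_j$ be the squared coordinates of $y$ in its eigenbasis, and put $G(z) = \sum_j b_j / (z - \mu_j)$. The top eigenvector of $Y Y^\top$ is proportional to $(\lambda_1 I_n - M)^{-1} y$, which gives
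\[
G(\lambda_1) = 1, \qquad \frac{1}{\lambda_1 \tau^2} = \sum_j \frac{b_j}{(\lambda_1 - \mu_j)^2}.
\]

Let $\eta = n^{-3/5}$. For the Wishart matrix $M$, \cite[Theorems 2.5 and 2.10, Remark 2.7]{BEKYY} give $\mu_1 = 4 + O_P(n^{\varepsilon - 2/3})$ and
\[
x^\top ((4 + s) I_n - M)^{-1} x = \tfrac12 - \tfrac12 \sqrt{\tfrac{s}{4 + s}} + O_P(n^{\varepsilon - \frac12} s^{-\frac14})
\]
for every $\varepsilon > 0$, $s \in \{\eta, 2\eta\}$ and deterministic unit vector $x$. So $G(4 + s) = 1 - (\frac12 + o_P(1)) \sqrt s$. In particular, $\mu_1 < \lambda_1 < 4 + \eta$ with probability tending to one. With $z = 4 + 2\eta$,
\[
B := \sum_j \frac{b_j}{(\lambda_1 - \mu_j)(z - \mu_j)} = \frac{1 - G(z)}{z - \lambda_1} = O_P(\eta^{-1/2}).
\]
The eigenvectors of $M$ are uniform and independent of $y$, so $1 / b_1 = O_P(n)$. Since $B$ is at least its first term,
\[
\frac{1}{\lambda_1 \tau^2} \leqslant B \, \frac{z - \mu_1}{\lambda_1 - \mu_1} \leqslant \frac{B^2 (z - \mu_1)^2}{b_1} = O_P(n \eta).
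\]
Thus $1 / \tau = O_P(n^{1/5})$. As $\frac15 < \frac{3}{14}$, the first term of \eqref{eq:exact} again diverges.

\section{Conclusion}

The Gaussian law of the eigenvector entries and the value of its parameters follow from one symmetry, used for the eigenvector given the signal and for the signal given the data. The argument also supplies the rate $n^{-1/4}$ that Assumption \ref{ass:deloc} calls for. Identity \eqref{eq:exact} needs only rotational invariance, so, like the argument of \cite{LCC}, it applies to other invariant noises once their alignments are known. Lemma \ref{lem:sum} does use the Gaussian density, and we do not know an equally short substitute for such noises.

\end{document}
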